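# Learning Chordal Markov Networks with Little Memory: The Limits of Branch and Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch and bound has been proposed for learning optimal chordal Markov networks as a way around the exponential memory use of dynamic programming. We determine what saving this memory costs in the worst case. For $n$ variables and room for $S$ scores, let $\kappa=\min\{\log n,\ n/\log S\}$. We give an exact algorithm running in time $(O(\kappa\log 2\kappa))^n$, which is $(\log n)^{(1+o(1))n}$ in polynomial memory. We prove that $(\Omega(\kappa))^n$ steps are necessary for dynamic programs built from maxima and sums, and for adaptive branch and bound that uses such programs as bounds. For these methods, single-exponential time therefore requires exponential memory, in contrast to Bayesian network learning. We also show that the smallest longest-path formulation of the problem has $(\Theta(\log n))^n$ nodes, and that the BBMarkov algorithm visits $2^{\Theta(n^2)}$ nodes in the worst case.

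## 1 Introduction

Chordal Markov network structure learning (CMSL) asks for a highest-scoring chordal graph on $n$ variables. The dynamic programming algorithm Junctor [11] solves it in $O(4^n)$ time and $O(3^n)$ space, and runs out of memory at about 20 variables. Rantanen, Hyttinen and Järvisalo [15] responded with BBMarkov, a branch and bound over decomposable DAGs whose bounds come from Bayesian network structure learning (BNSL). In their experiments it needs much less memory and is often faster.

This raises a question that does not seem to have been studied: *can bounds replace memory, and if they cannot, how much time must be paid?* For BNSL the price is low. The problem has a shortest-path formulation with $2^n$ nodes [19], and divide and conquer solves it in $2^{O(n)}$ time and polynomial space [7, 14]. Sharper tradeoffs for such permutation problems have appeared recently [3]. For CMSL we know of no published polynomial-memory guarantee better than enumerating the $2^{\Theta(n^2)}$ chordal graphs, and of no lower bound on memory beyond the table size of Junctor itself.

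In this work we answer the question for methods built from maxima and sums of local scores. Section 4 defines the classes of methods in Table 1.

Table 1: Worst-case costs proved in this paper.

| Method | Cost |
|---|---|
| Tree search with BNSL-based bounds (BBMarkov) | $2^{\Theta(n^2)}$ nodes |
| Best vertex-by-vertex search with merging of nodes, unlimited memory | $(\Theta(\log n))^n$ nodes |
| Best method with polynomial memory | $(\log n)^{(1+o(1))n}$ steps |
| Best method with room for $S$ scores | $(\Omega(\kappa))^n$ to $(O(\kappa\log2\kappa))^n$ steps |

Our algorithm combines a vertex-by-vertex form of the Junctor recurrence with the midpoint recursion of Savitch [16] and of Gurevich and Shelah [7]. Trading caching against recomputation is familiar from AND/OR search [4] and query evaluation [5].

The lower bounds build on the study of pure dynamic programming through tropical circuits [10, 12]. The closest techniques are those of Hrubeš and Yehudayoff [9] and Komarath, Pandey and Rahul [13], who use labellings of trees against monotone branching programs. Beame, Beck and Impagliazzo [1] prove superpolynomial time–space tradeoffs for resolution. Circuit lower bounds normally concern one computation that is correct on all inputs, whereas branch and bound adapts to its input and discards solutions through relaxations. In the spirit of Chvátal's hard knapsack problems [2], we therefore construct individual instances on which optimality is hard to prove even when an optimal network is given.

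## 2 Chordal Markov Networks and Their Scores

Let $V$ be a set of $n$ vertices. An *instance* is a function $s:2^V\to\mathbb R$ with $s(\emptyset)=0$, for example the log marginal likelihood of each set of variables. A *parent set choice* $(v,P)$, with $v\notin P$, has local score $s(v,P)=s(P\cup\{v\})-s(P)$.

A set of vertices is *complete* if its members are pairwise adjacent. A DAG is *decomposable* if all its parent sets are complete. The skeletons of decomposable DAGs are exactly the chordal graphs. As in [15], CMSL is the task of finding a decomposable DAG $G$ that maximizes $s(G)=\sum_v s(v,\mathrm{pa}_G(v))$. We denote the maximum by $\mathrm{OPT}(s)$.

By Möbius inversion, instances correspond bijectively to functions $\mu$ on nonempty sets through $s(X)=\sum_{\emptyset\ne K\subseteq X}\mu(K)$. Every nonempty complete set in a DAG has a unique sink. For a decomposable DAG $G$ with skeleton $H$ this gives

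$$s(v,P)=\sum_{v\in K\subseteq P\cup\{v\}}\mu(K),\qquad s(G)=\sum_{K\text{ complete in }H}\mu(K).\tag{1}$$

This is the characteristic imset form of the score [8]. In particular, the score depends only on $H$.

Local scores are read-only input, or are computed from the data on demand. Memory means working memory, and operations on scores have unit cost. Logarithms are to base 2, and $n$ is assumed to be sufficiently large.

## 3 Limited-Memory Search for CMSL

We first describe the search space and then a way to traverse it with little memory. All proofs are in Appendix A.

### 3.1 Search over Extensions of a Clique

**Definition 1.** A *state* is a pair $x=(P,R)$ of disjoint subsets of $V$. An *extension* of $x$ assigns a parent set within $P\cup R$ to each vertex of $R$, such that no directed cycle arises and every parent set is complete. Here the vertices of $P$ count as pairwise adjacent. The highest total local score of an extension is $f(x)$.

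Thus $\mathrm{OPT}(s)=f(\emptyset,V)$. We identify a state with the vector that is 2 on $R$, 1 on $P$ and 0 elsewhere. States are compared coordinatewise, and $|x|=|P|+2|R|$. There are three kinds of *moves* from $(P,R)$, each of which lowers the vector.

1. *Place* $v\in R$: go to $(P\cup\{v\},R\setminus\{v\})$ with gain $s(v,P)$.
2. *Drop* $u\in P$: go to $(P\setminus\{u\},R)$ with gain 0.
3. *Detach* $X\subseteq R$ with $1\le|X|\le|R|/2$: go to $(P,R\setminus X)$ with gain $f(P,X)$.

**Lemma 1.** *For $x\neq0$, the value $f(x)$ is the maximum, over moves $x\to x'$, of the gain plus $f(x')$.*

Hence $f(x)$ is the best total gain of a move sequence from $x$ to 0. Tabulating $f$ recovers the bounds of Junctor up to polynomial factors.

### 3.2 Advancing in Blocks

Branching on single moves distinguishes all orders in which vertices are dropped. We instead jump over blocks of moves. If every branch of the search consists of $O(k)$ blocks, each vertex has only $O(k)$ places at which it can disappear.

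Fix an integer $2\le k\le n$ and put

$$\beta=\lceil n/k\rceil,\qquad n_j=\lfloor n/2^j\rfloor,\qquad d_j=n_j+\beta .$$

In Algorithm 1, the *level* $j$ counts nested detach moves, so $|R|\le n_j$. Blocks at level $j$ have length between $d_j$ and $2d_j$, except possibly the last. The term $n_j$ pays for guessing how $R$ changes, and the term $\beta$ limits the number of blocks. BRIDGE finds the best move sequence within a block by guessing its middle move. The initial call is SOLVE$((\emptyset,V),0)$.

**Algorithm 1** Limited-memory search.

```
 1: function SOLVE(x = (P,R), j)
 2:    if R = ∅ then return 0
 3:    if tables are enabled and n_j ≤ β then return TABLE(x)
 4:    return the maximum of BRIDGE(x,y,j) + SOLVE(y,j)
          over y ≤ x with min(|x|, d_j) ≤ |x| − |y| ≤ 2d_j

 5: function BRIDGE(x, y, j)
 6:    if x = y then return 0
 7:    return the maximum of BRIDGE(x,z,j) + gain + BRIDGE(z',y,j)
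          over moves z → z' with x ≥ z, z' ≥ y, |z| ≥ (|x|+|y|)/2 > |z'|,
          computing a detach gain f(P',X) as SOLVE((P',X), j+1)

 8: function TABLE(x = (P,R))
 9:    if R = ∅ then return 0
10:    for y ≤ x with β ≤ |x| − |y| < 3β do store f(y) ← TABLE(y)
11:    for y ≤ x with |x| − |y| < β, by increasing |y|, do
12:       store f(y), computed from stored values by Lemma 1
13:    return f(x) and free this call's table
```

### 3.3 Trading Memory for Time by Local Tables

When memory is available, line 3 switches to dynamic programming as soon as $R$ is small. Every move is then short, so it suffices to tabulate the states near $x$. Only $O(\log k)$ levels remain, which permits a smaller $k$.

**Theorem 1.** *CMSL can be solved in time $(O(\log n\,\log\log n))^n$ while storing $O(\log^2 n)$ scores and states. More generally, there is a constant $c_0$ such that for $c_0\log^2n\le S\le2^n$ it can be solved in time $(O(\kappa\log2\kappa))^n$ while storing at most $S$ scores and states.*

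In particular, for every fixed $\varepsilon>0$, memory $2^{\varepsilon n}$ suffices for time $2^{O(n)}$. An optimal network is recovered by keeping with each value the parent set choices that attain it, at a polynomial overhead.

## 4 Worst-Case Evaluation

### 4.1 Search Runs as Certificates

**Definition 2.** A *program* of length $T$ with $S$ registers is a sequence of $T$ instructions. Each overwrites one register with 0, with a local score, or with the sum or maximum of two previously written registers. The last value written is the output.

Distributing sums over maxima expresses the output as the highest score among a set of *terms*, which are multisets of parent set choices. The program *covers* a chordal graph $H$ if some term is a decomposable DAG with skeleton $H$. It is a *certificate* for $s$ if it covers every optimal graph of $s$ and its output on $s$ is at most $\mathrm{OPT}(s)$.

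Algorithm 1 unrolls into a program. So does Junctor, once each difference between a clique score and a separator score is written as a sum of local scores.

**Lemma 2.** *A program that outputs $\mathrm{OPT}(s)$ on every instance covers every chordal graph, and so is a certificate for every instance.*

Certificates are more general than this. A certificate may depend arbitrarily on $s$, and its terms may contain immoralities or cycles.

Consider a search that branches, splits subproblems into independent parts, reuses cached values, and closes subproblems by bounds. Suppose each bound is a program whose terms include the solutions of its subproblem. Record the proof of optimality found by a run, with a maximum for each branching, a sum for each split, and the bounding program for each closed subproblem. The result is a certificate, provided that symmetry breaking and dominance rules retain some DAG for each optimal graph. Its registers hold the cache, the recursion stack and the workspace of the bounds. The run may start from an optimal incumbent and may prune on equality.

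**Lemma 3.** *Both bounds of BBMarkov, the BN extension bound and the bound with relaxed immoralities [15, Section 3.3], can be computed by programs of length $8^nn^{O(1)}$ with $O(\log n)$ registers. Their terms include all decomposable completions of the current partial solution.*

Recomputing these bounds at every lookup costs a factor $2^{O(n)}$, which our lower bounds absorb. The precomputed tables of BBMarkov therefore need not be counted as memory at all.

### 4.2 Lower Bounds

**Theorem 2.** *For every $2\le S\le2^n$ there is an instance, with integer scores of $O(n^2)$ bits, for which every certificate with $S$ registers has length $(\Omega(\kappa))^n$.*

By Theorems 1 and 2, the optimal worst-case length is $\kappa^{(1+o(1))n}$ whenever $c_0\log^2n\le S\le2^{o(n)}$. To first order in the exponent, memory $2^{n/\log n}$ is no better than polynomial memory.

BBMarkov adds one parent set choice at a time. One could hope to accelerate it by merging equivalent search nodes, as is done for BNSL [19].

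**Definition 3.** A *search graph* is an acyclic directed multigraph with a source and a sink. Each arc has either weight 0 or a label $(v,P)$ and weight $s(v,P)$. The terms are the label multisets of source–sink paths, and the output is the longest path weight. Covering and certificates are defined as for programs.

**Theorem 3.** *There is a search graph with $(O(\log n))^n$ nodes that outputs $\mathrm{OPT}(s)$ on every instance. There is an instance for which every search graph that is a certificate has $(\Omega(\log n))^n$ nodes.*

Each bound of BBMarkov is itself a search graph with at most $2^n$ nodes, which can be attached to a frontier node of a search. Pruning by these bounds therefore does not avoid Theorem 3.

Without merging the cost is much higher, because a single inexpensive bound can dispose of very few solutions.

**Theorem 4.** *For every $a>1$ there is $\varepsilon>0$ such that, for all large $n$, some instance has the following property. Every program with length at most $a^n$, at most $2^{\varepsilon n}$ registers, and output at most $\mathrm{OPT}(s)$ covers at most a $2^{-\varepsilon n^2}$ fraction of the optimal graphs. Moreover, BBMarkov visits $2^{\Theta(n^2)}$ nodes in the worst case.*

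The hard instances can also be obtained from data, under the score used in [15].

**Proposition 1.** *The lower bounds of Theorems 2–4 hold for BDeu scores of binary data with equivalent sample size 1, if "optimal graphs" is replaced by "graphs scoring within $1/4$ of the optimum". The statement about BBMarkov holds for such scores unchanged.*

### 4.3 The Hard Instances

The instances attach trees to a large clique. Chordality forces the neighborhoods in the clique to shrink along each tree. We make all solutions of a certain shape tie for the optimum, while the score of any part of a solution reveals how that part meets the rest.

**Graphs.** Fix positive integers $q,b,c$ and put $h=2q$ and $m=(q+1)b$. The vertex set consists of:

- a core $C=C_0\cup C_1$, with disjoint halves of size $m$;
- an apex $o$;
- $c$ complete ternary trees of height $h$, each with $r=(3^{h+1}-1)/2$ vertices;
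- any number of padding vertices.

The *required* pairs are all pairs in $C\cup\{o\}$, the tree edges, and the pairs joining $o$ to a root. Pairs between a tree vertex and $C$ are *free*. All other pairs are *forbidden*.

For $-2\le i\le h$, let $y_i=m-(\lfloor i/2\rfloor+1)b$. A *labelling* gives each tree vertex $u$ of depth $i$ a set $Y_u\subseteq C_{i\bmod2}$ of size $y_i$, contained in the label of its grandparent when $i\ge2$. Let $B_u=Y_u\cup Y_p$ if $u$ has tree parent $p$, and $B_u=Y_u\cup C_1$ if $u$ is a root. The *hard graph* of the labelling has all required edges and joins each $u$ to $B_u$.

The two halves of the core thus shrink in turns. For a tree edge $e$ with upper endpoint $p$ at depth $i$ and lower endpoint $u$, put $C(e)=C_{i\bmod 2}$. Both endpoints then see the same label:

$$B_p\cap C(e)=Y_p=B_u\cap C(e).\tag{2}$$

**Scores.** Choose an integer $z(e,Y)$ for each tree edge $e$ and each $Y\subseteq C(e)$. A *signed sum* is a formal sum containing, for each edge $e$, at most one summand $\pm z(e,Y)$. There are at most $L=(2^{m+1}+1)^n$ signed sums.

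If the $z(e,Y)$ are drawn independently and uniformly from $\{1,\dots,L^2\}$, two distinct signed sums have equal values with probability at most $L^{-2}$. We can therefore fix a choice for which all their values differ. They then also differ modulo $M=2nL^2+1$. Define

$$w(u,B)=\sum_{e\text{ from }u\text{ to a child}}z(e,B\cap C(e))\;-\sum_{e\text{ from }u\text{ to its parent}}z(e,B\cap C(e)),$$

where the second sum is empty for a root.

Say that $B\subseteq C$ *fits* a vertex $u$ of depth $i$ if it has $y_i$ elements in $C_{i\bmod2}$ and $y_{i-1}$ in the other half. The following functions are zero except where specified.

- $\mu_1(\{u\}\cup B)=w(u,B)$ when $B$ fits $u$.
- $\mu_2$ is defined on the sets $\{u\}\cup K$, $K\subseteq C$, by Möbius inversion, so that $\sum_{K\subseteq B}\mu_2(\{u\}\cup K)$ is 1 if $B$ fits $u$ and 0 otherwise.
- $\mu_3$ is $1$ on required pairs and $-1$ on forbidden pairs.

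The instance is $\mu=\mu_1+M_2\mu_2+M_3\mu_3$. Here $M_2$ and $M_3$ are the least multiples of $M$ exceeding $\sum_K|\mu_1(K)|$ and $\sum_K|\mu_1(K)+M_2\mu_2(K)|$, respectively. All scores have $O(n^2)$ bits.

**Lemma 4.** *The optimal graphs are exactly the hard graphs.*

All three lower bounds follow from one estimate.

**Lemma 5.** *On this instance, a program with length $T$, $S$ registers and output at most $\mathrm{OPT}(s)$ covers at most a fraction*

$$\big(T\,S^h\,r^{2h}\,(q!)^{-2b}\big)^c$$

*of the hard graphs. For a search graph with $T$ nodes and output at most $\mathrm{OPT}(s)$, the same holds without the factor $S^h$.*

## 5 Conclusions

Bounds built from maxima and sums cannot replace memory in the worst case of CMSL. With polynomial memory, the best achievable time is $(\log n)^{(1+o(1))n}$ whether or not such bounds are used. Reaching single-exponential time requires both exponential memory and the combination of separately solved subproblems.

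A factor $O(\log2\kappa)$ remains between the bases in Theorems 1 and 2. The lower bounds do not apply to algorithms that use subtraction, such as linear programming relaxations [18]. The results are asymptotic, and the hard instances have large cliques and very large sample sizes. They are consistent with the good performance reported in [15], and we have not evaluated Algorithm 1 experimentally.

## A Proofs

### A.1 The Algorithm

*Proof of Lemma 1.* An extension of the state after a move yields an extension of the state before it. For a placement, add the choice $(v,P)$. For a drop, change nothing. For a detachment, add an extension of $(P,X)$. It remains to show that every extension of $(P,R)\ne0$ arises in this way.

If $R=\emptyset$, drop any vertex. If the extension induces a disconnected graph on $R$, detach a smallest component.

Otherwise the DAG induced on $R$ has a unique source $v$, since a shortest path between two sources would contain an immorality. Suppose $u\in P$ and $w'\in R$ are both parents of some $w\in R$. They are adjacent, so $u$ is a parent of $w'$. Following parents back to $v$ shows that every vertex of $P$ used as a parent belongs to $\mathrm{pa}(v)$. If $\mathrm{pa}(v)=P$, place $v$. Otherwise drop a vertex of $P\setminus\mathrm{pa}(v)$. ∎

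*Proof of Theorem 1.* **Correctness.** Every $y\le x$ is reachable from $x$ by placements and drops. For $y\ne x$, a move sequence from $x$ to $y$ has exactly one move satisfying the condition on line 7. Hence BRIDGE returns the best gain from $x$ to $y$.

A move at level $j$ lowers $|x|$ by at most $\max(1,n_j)\le d_j$. Every sequence from $x$ to 0 therefore meets a state considered on line 4.

In TABLE we have $|R|\le\beta$. The recurrence at $y\neq 0$ then refers only to states $y'\le y$ with $0<|y|-|y'|\le2\beta$, which have already been stored, and $f(0)=0$. Correctness follows from Lemma 1 by induction on $|x|$.

**Two estimates.** The number of states $y\le x$ with $|x|-|y|\le d$ is at most $\Gamma(d)=\sum_{i\le d}\binom{2n}{i}$. We have $\Gamma(d+d')\le\Gamma(d)\Gamma(d')$ and

$$\Gamma(d)\le\lambda^d(1+1/\lambda)^{2n}\le\lambda^de^{2n/\lambda}\qquad(\lambda\ge1).\tag{3}$$

Let $A(d)$ be the largest number of moves examined by BRIDGE when $|x|-|y|\le d$, excluding nested calls to SOLVE. There are at most $3^d$ pairs $z,z'$ with $x\ge z\ge z'\ge y$. Thus $A(0)=0$ and $A(d)\le3^d(1+2A(\lfloor d/2\rfloor))$, which gives $A(d)\le81^d$.

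**Counting calls.** A *main call* is a call to SOLVE or TABLE with $R\neq\emptyset$, where a handover on line 3 counts as one call. Apart from nested main calls, each takes $2^{O(n)}$ time. A main call other than the first arises from its enclosing main call either by an *advance* (line 4 or 10) or by a *descent* to the next level (line 7).

Suppose that every chain of nested main calls has at most $\ell$ descents, where

$$\ell\le k,\qquad \ell\log k=O(k).\tag{4}$$

The states along a chain decrease coordinatewise. Every advance lowers $|x|$ by at least $\beta$, so a chain has at most $2k$ advances and $3k$ steps. A main call is determined by four pieces of information about its chain.

1. *The sequence of step types.* There are at most $2^{3k+1}$ sequences. The types determine the levels and which function is called.
2. *The sets $R$.* A step has at most $2^\rho$ choices, where $\rho=n_j$ for SOLVE at level $j$ and $\rho=\beta$ for TABLE. An advance between main calls lowers $|x|$ by at least $\rho$, so advances contribute at most $2n$ to $\sum\rho$. Descents contribute at most $\sum_jn_j\le2n$. This gives at most $2^{4n}$ choices.
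3. *The sets $P\cup R$.* These are nested, so there are at most $(3k+1)^n$ choices.
4. *The call made at each descent.* At level $j$ there are at most $W_j=\Gamma(2d_j)\,81^{2d_j}$ choices.

Apply (3) with $\lambda=2^j$ to $\Gamma(2n_j)$ and with $\lambda=k$ to $\Gamma(2\beta)$. Since $\beta\le2n/k$,

$$\sum_{j<\ell}\log W_j=O\Big(\sum_j\frac{(j+1)n}{2^j}+\ell\,\frac{n\log k}{k}\Big)=O(n).$$

The total time is therefore $(O(k))^n$.

**Choosing $k$.** Without tables, take $k=\lceil\log n\log\log n\rceil$ and $\ell=\lfloor\log n\rfloor$. Then (4) holds. The recursion has depth $O(k+\log^2n)=O(\log^2n)$, with $O(1)$ scores and states per frame. This proves the first claim, and the second for $S\le2^{n/\log n}$.

For larger $S$ we have $\kappa=n/\log S$, and we enable tables. Since $n_j\le\beta$ once $2^j\ge k$, condition (4) holds with $\ell=\lceil\log k\rceil$. At most $2k+1$ tables exist at once, each of size at most $\Gamma(3\beta)\le k^{9n/k}$. Take $k=\lceil c_1\kappa\log2\kappa\rceil$, with a constant $c_1$ large enough that $9(\log k)/k\le1/(2\kappa)$. The memory used is $O(k\sqrt S+\log^2n)\le S$. ∎

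### A.2 Certificates

*Proof of Lemma 2.* Given a chordal graph $H$, let $\mu$ be 1 on its edges, $-1$ on its non-edges and 0 elsewhere. Then $H$ is uniquely optimal throughout a neighborhood of $\mu$. The program has finitely many terms, each with a score linear in $\mu$, so one of them has the same linear function as $H$.

By (1), the number of choices $(v,P)$ in this term with $v\in K\subseteq P\cup\{v\}$ is 1 if $K$ is complete in $H$ and 0 otherwise. Singletons show that every vertex has exactly one parent set. Pairs show that the term orients $H$. The sets $P\cup\{v\}$ show that parent sets are complete, and triples exclude directed triangles. A shortest directed cycle in an orientation of a chordal graph is a triangle, so the term is a decomposable DAG. ∎

*Proof of Lemma 3.* Both bounds maximize $\sum_v\psi(v,A_v)$ over orders of the remaining vertices, where $A_v$ is the set of predecessors of $v$ in the order. Here $\psi(v,A)$ is a maximum of at most $2^n$ local scores, and it ranges over every parent set that a decomposable completion could use at that position. The depth limit in the relaxed bound only makes this range depend on $|A|$.

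Each bound is thus a longest path in a subset lattice. Maximizing over the middle set of the path and recursing on both halves [7] takes $4^nn^{O(1)}$ evaluations of $\psi$ and $O(\log n)$ registers. ∎

### A.3 The Covering Estimate

*Proof of Lemma 4.* In a labelling, $B_u\subseteq B_p$ whenever $p$ is the tree parent of $u$. Order the core first, then the apex, then the trees from the top down. The earlier neighbors of every vertex form a complete set, so hard graphs are chordal.

By the choice of $M_2$ and $M_3$, an optimal graph maximizes the contribution of $\mu_3$ first and that of $\mu_2$ second. Hard graphs attain both maxima. An optimal graph therefore has all required edges and no forbidden ones, and the set $B_u$ of core neighbors of each tree vertex $u$ fits $u$.

Suppose some $x\in B_u$ is not in $B_p$, where $p$ is the tree parent of $u$. Walk from $p$ towards $o$ until reaching a neighbor of $x$. Together with $u$ and $x$, this gives a chordless cycle of length at least four. Hence $B_u\subseteq B_p$.

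For $u$ of depth $i$, put $Y_u=B_u\cap C_{i\bmod2}$. Containment and equal sizes give (2), and containment in the other half puts $Y_u$ inside its grandparent's label. So the graph is hard.

Finally, $\mu_1$ contributes $\sum_uw(u,B_u)$ to a hard graph, and this sum is zero by (2). All hard graphs thus have the same score. ∎

The next lemma is a form of the classical argument that ternary trees have large pathwidth [6]. Given integers $\tau(u)$ on the vertices, an edge is *cut at $t$* if exactly one endpoint has $\tau\le t$.

**Lemma 6.** *Suppose siblings have distinct values of $\tau$ in a complete ternary tree of height $h\ge1$. Then there are a value $t$ of $\tau$, a path $u_0,\dots,u_{h-1}$ down from the root, and edges $e_0,\dots,e_{h-1}$ cut at $t$, with the following property. The upper endpoint $a_i$ of $e_i$ lies in the subtree of $u_i$ and, for $i<h-1$, outside the subtree of $u_{i+1}$.*

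*Proof.* For $h=1$, the function $\tau$ is not constant, so some edge is cut at its minimum.

For $h>1$, apply induction to the three subtrees, and number them so that their thresholds satisfy $t_1\le t_2\le t_3$. Take $t=t_2$ and keep the path and edges from the second subtree. The first subtree has a vertex with $\tau\le t$, and the third has one with $\tau>t$. The path between them avoids the second subtree and contains a cut edge, which we take as $e_0$. ∎

*Proof of Lemma 5.* Let a hard graph be covered by the term $G$. Fix a *derivation* of $G$: starting at the last instruction, follow both operands of each sum and the appropriate operand of each maximum. This gives a tree of instruction occurrences in which each parent set choice of $G$ is loaded at exactly one leaf. The choices below an occurrence form its *subterm*.

**Values reveal labels.** The value of an occurrence on $s$ is at least the score of its subterm. Any excess would propagate to the output and make it greater than $s(G)=\mathrm{OPT}(s)$. So equality holds at every occurrence.

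For a tree vertex $u$, let $\sigma(u)$ be the sink in $G$ of the complete set $\{u\}\cup B_u$. The only subset of $B_u$ that fits $u$ is $B_u$ itself. By (1), the value of an occurrence is therefore congruent modulo $M$ to

$$\sum_{u\in U}w(u,B_u),\qquad U=\{u:\text{the subterm contains the choice for }\sigma(u)\}.$$

By (2), edges inside $U$ cancel. What remains is a signed sum with one summand for each tree edge having exactly one endpoint in $U$. Signed sums are distinct modulo $M$, so the value determines the label of the upper endpoint of every such edge.

**Many labels are stored at once.** Let $\tau(u)$ be the index of the instruction at which the derivation loads the choice for $\sigma(u)$. Siblings are nonadjacent, so they cannot both lie in one complete set $\mathrm{pa}_G(v)\cup\{v\}$. They therefore have different values of $\sigma$, and hence of $\tau$. Apply Lemma 6 to any one of the $c$ trees.

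For each $e_i$, start at the leaf of the derivation corresponding to its endpoint with $\tau\le t$. Walk towards the output, and stop at the last occurrence with index at most $t$. Its value is read after step $t$, so it is held in a register immediately after step $t$. All leaves below it have index at most $t$, so its set $U$ contains exactly one endpoint of $e_i$. That register determines $Y_{a_i}$.

Call $t$, the path, the edges and the names of these $h$ registers a *description*. Each tree has at most $Tr^{2h}S^h$ descriptions. The program and the instance are fixed, so a description prescribes at most one tuple $(Y_{a_0},\dots,Y_{a_{h-1}})$, regardless of $G$.

**Few labellings match a description.** Draw a uniform labelling from the top down, and fix a description. Condition on all labels outside the subtree of $u_i$. This fixes $Y_{a_0},\dots,Y_{a_{i-1}}$.

Let $d\in\{i-2,i-1\}$ have the same parity as the depth of $a_i$. By symmetry, $Y_{a_i}$ is a uniform subset, of its prescribed size, of a fixed set of size $y_d\ge y_{i-1}$. That set is the label of the ancestor at depth $d$, or a half of the core if $d<0$. Since $a_i$ is not a leaf and has depth at least $d+2$, we have $b\le|Y_{a_i}|\le y_d-b$. Each value of $Y_{a_i}$ thus has conditional probability at most

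$$\binom{y_d}{b}^{-1}\le\Big(\frac b{y_{i-1}}\Big)^b=(q+1-\lceil i/2\rceil)^{-b}.$$

The product over $0\le i<2q$ is at most $(q!)^{-2b}$. A given tree therefore matches some description with probability at most $TS^hr^{2h}(q!)^{-2b}$. In a covered graph all $c$ trees match, and their labels are independent. This proves the bound for programs.

**Search graphs.** Take a path whose term is $G$, and let $\tau(u)$ be the position of the arc labelled with the choice for $\sigma(u)$. The path is a longest one, so its first $t$ arcs form a longest path to the node they reach. That node determines their total weight, and this weight reveals the labels for all edges cut at $t$. A description can therefore name the node in place of $t$ and the registers. ∎

### A.4 The Lower Bounds

*Proof of Theorem 2.* The claim is trivial for $\kappa<8$. Otherwise take

$$c=1,\qquad q=\lfloor\kappa/8\rfloor,\qquad b=\lfloor(n-r-1)/(2q+2)\rfloor.$$

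Then $r\le\frac32\cdot9^q\le\sqrt n$ and $n\ge2qb\ge n-n/q-O(\sqrt n)$. It follows that

$$(q!)^{2b}\ge(q/e)^{2qb}\ge q^n2^{-O(n)}.$$

Also $S^h\le2^{n/4}$ and $r^{2h}=2^{O(\log^2n)}$. A certificate covers all hard graphs by Lemma 4, so Lemma 5 gives $T\ge q^n2^{-O(n)}$. ∎

*Proof of Theorem 3.* The lower bound is the preceding calculation with $q=\lfloor(\log n)/8\rfloor$, using the search graph case of Lemma 5.

For the upper bound, let a node consist of a current state $x$ and a stack of pending detach moves. The source and sink have an empty stack and states $(\emptyset,V)$ and 0. Placements and drops act on $x$, and placements carry their labels. Detaching $X$ from $x=(P,R)$ pushes $(x,X)$ and continues at $(P,X)$. At state 0, an arc pops the top entry $((P,R),X)$ and continues at $(P,R\setminus X)$. Keep only nodes reachable from the source.

Paths in this graph are move sequences with their detachments expanded recursively. The graph is therefore acyclic, and Lemma 1 shows that its output is $\mathrm{OPT}(s)$.

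A stack has at most $\log n$ entries, and the state at level $j$ has $|R|\le n_j$. The sets $R$ and $X$ of a node are nested, so they can be chosen in $2^{O(\sum_j n_j)}=2^{O(n)}$ ways. The sets $P\cup R$ are also nested, giving at most $(\log n+2)^n$ further choices. ∎

*Proof of Theorem 4.* Fix a constant $q\ge2$ with $(q/e)^{1/4}\ge8a$. Take

$$c=\lfloor n/(2r)\rfloor,\qquad b=\lfloor(n/2-1)/(2q+2)\rfloor,\qquad\varepsilon=1/(3r).$$

For large $n$ we have $2qb\ge n/4$, $S^h\le2^n$ and $r^{2h}\le2^n$. By Lemma 5, the fraction covered is at most

$$\big(a^n\,4^n\,(8a)^{-n}\big)^c=2^{-nc}\le2^{-\varepsilon n^2}.$$

Now run BBMarkov on the instance for $a=9$. By [15, Theorem 1], every chordal graph has a decomposable DAG that respects the preferred vertex order. Sorting its vertices by depth and then by index gives an ordered DAG that survives symmetry breaking.

BBMarkov also discards $(v,P)$ when a valid proper superset $P'$ scores at least as well. This never happens to a choice in the DAG of a hard graph. Replacing $P$ by $P'$ would give an optimal decomposable DAG with more edges, whereas all hard graphs have the same number of edges.

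The search therefore follows a DAG of each hard graph until it completes the DAG or closes the branch by a bound. By Lemma 3, the partial score plus the bound at such a node is a program of length at most $9^n$ with $O(\log n)$ registers. This program covers the graph, and its output is at most $\mathrm{OPT}(s)$. At least $2^{\varepsilon n^2}$ such nodes are needed. Conversely, there are only $2^{O(n^2)}$ ordered partial DAGs. ∎

*Proof of Proposition 1.* We adapt the near-uniform distributions of Srebro [17]. Fix $n$ and a hard instance $\mu$, and let the sample size $N$ tend to infinity. If the empirical distribution $\hat p$ on $\{-1,1\}^V$ tends to the uniform one, Stirling's formula gives the BDeu score of a set $X$ as

$$N\sum_\xi\hat p_X(\xi)\ln\hat p_X(\xi)-\frac{2^{|X|}-1}{2}\ln N+\sum_{\emptyset\ne K\subseteq X}\gamma(K)+o(1),$$

with constants $\gamma(K)$ independent of the data. Choose the data by rounding, with error $O(1/N)$, the frequencies

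$$2^{-n}\Big(1+\sum_{K\ne\emptyset}\theta_K\prod_{v\in K}\xi_v\Big),\qquad\theta_K=\sqrt{\frac{\ln N+2\mu(K)-2\gamma(K)}{N}}.$$

By Taylor expansion, the first term of the score is

$$-N|X|\ln2+\frac N2\sum_{\emptyset\ne K\subseteq X}\theta_K^2+o(1).$$

For large $N$, every BDeu local score is therefore within $1/(8n)$ of $s(v,P)-N\ln2$. Since $s$ is integral, the graphs within $1/4$ of the new optimum are exactly the hard graphs.

In the proof of Lemma 5, the value of an occurrence now exceeds the BDeu score of its subterm by at most $1/4$. If the subterm has $j$ choices, adding $jN\ln2$ to the value gives its original integer score with error at most $3/8$. Rounding recovers that score. Recording $j$ for each of the $h$ registers multiplies the number of descriptions by at most $n^h=2^{o(n)}$, which changes none of the conclusions. The same argument applies to search graphs.

Finally, enlarging a parent set of a hard DAG to a valid superset lowers the original local score by at least 1. It thus also lowers the BDeu score, so the superset rule of BBMarkov still discards no hard graph. ∎
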